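# Parsimonious Binary-Encoding with Overlapping Cropping Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $k<2^{n-1}$, some $k$ vertices of the $n$-cube can be cut off by at most $(1+o(1))\sqrt{8n/(3\log_2 n)}$ cropping inequalities, chosen so that every subset of them leaves a polytope with only integer vertices. Among systems with this hereditary property, the bound is asymptotically exact for almost all $k$. The optimal disjoint systems of Coppersmith and Lee have at least $(1/2-o(1))n$ inequalities for almost all $k$, and exponentially many for some $k$.

## Introduction

Standard facts about polytopes and integer programming are used freely (see [11]). Logarithms are to base 2.

Suppose that an integer program chooses among $\kappa$ colors and records its choice in $n:=\lceil\log\kappa\rceil$ binary variables, as in [9]. Then $k:=2^n-\kappa<2^{n-1}$ vertices of $H_n:=[0,1]^n$ must be excluded, and the modeler may decide which. Coppersmith and Lee [4] asked how to do this with few cropping inequalities and without creating fractional vertices. Their main theorem finds an optimal system, for any strictly subadditive cost, among those whose inequalities cut off disjoint parts of $H_n$. Disjointness is expensive. It requires an inequality for every 1 in the binary expansion of $k$, and it requires $2^{n-2}$ inequalities when $k=2^{n-1}-1$.

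If overlaps are allowed, fewer than $n$ inequalities suffice, because one can exclude a lexicographic segment. See Laurent and Sassano [8] and Gillmann and Kaibel [6]. The latter deduced that every possible number of vertices is attained by a $d$-dimensional 0/1 polytope with at most $3d$ facets, and asked whether the constant 3 can be lowered. Chandran, Gajjala and Meel [3] studied a related problem with no integrality requirement and no restriction on the dimension. They obtained a union of exactly $k$ vertices from $O(\sqrt{\log k}\log\log k)$ subcubes. We borrow their idea of storing the bits of $k$ in pairwise overlaps.

We replace disjointness by the weakest condition that guarantees integrality and is inherited by subsystems: every subsystem must define an integral polytope. Under this condition we prove that the least number of cropping inequalities is asymptotic to

$$\mu_0(n):=\sqrt{\frac{8n}{3\log n}},$$

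both in the worst case and for almost all $k$. For $k=2^{n-1}-1$ it is $O(\log n)$. The upper bound also lowers the $3d$ of [6] to $2d+O(\sqrt{d/\log d})$. We treat only the number of inequalities, not the other costs of [4]. The lower bound is not claimed for systems that are integral only as a whole.

## 1. The Problem

Fix positive integers $n$ and $k<2^{n-1}$. A *piece* is a string $Q\in\{0,1,*\}^n$, identified with the set of vertices matching it. Let $S(Q)$ and $T(Q)$ be the positions of its 1s and 0s. We say that $Q$ *fixes* the coordinates in $F(Q):=S(Q)\cup T(Q)$. The *cropping inequality*

$$\ell_Q(x):=\sum_{j\in S(Q)}(1-x_j)+\sum_{j\in T(Q)}x_j\ \ge\ 1 \tag{1.1}$$

cuts off exactly the vertices in $Q$. For a family $\mathcal F$ of pieces, let $P(\mathcal F)$ be the part of $H_n$ satisfying all their inequalities. We want a family such that:

(*i*) the union of its pieces has exactly $k$ vertices;

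(*ii*) for every $\mathcal F'\subseteq\mathcal F$, all vertices of $P(\mathcal F')$ are integer;

(*iii*) subject to (*i*) and (*ii*), $|\mathcal F|$ is as small as possible.

Denote the minimum by $\mu(n,k)$.

Two pieces *conflict* in a coordinate if one has 0 there and the other has 1. They *meet* if they have no conflict, and they are *far* if they have at least two. Far pieces satisfy $\ell_Q+\ell_{Q'}\ge2$ throughout $H_n$. The valid breakups of [4] are the families of pairwise far pieces satisfying (*i*). By Lemma 2.1 below, they satisfy (*ii*).

For example, let $n=4$ and $k=7$. A valid breakup needs four pieces. But $00{*}{*}$ and ${*}{*}00$ satisfy (*i*) and (*ii*), leaving a product of two triangles. Not all overlaps are harmless: the pieces $00{*}$, $0{*}0$, ${*}00$ create the vertex $(\frac12,\frac12,\frac12)$.

**Notation.** The *mass* of a family is the fraction of the vertices lying in its union. The other vertices are its *survivors*. Exponents in strings denote repetition. The *block* with *address* $\alpha\in\{0,1\}^a$ is $\alpha{*}^{n-a}$. A family in a smaller cube is regarded as a family of the same mass in $H_n$ by appending $*$'s. We write $\operatorname{wt}$ for Hamming weight, and $\operatorname{val}(\omega)$ for the integer with binary expansion $\omega$. The bit at *depth* $d$ of a number is the coefficient of $2^{-d}$ in its binary expansion.

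For a 0/1 word $\omega$, the *lexicographic family* $\operatorname{Lex}(\omega)$ has one piece for each $i$ with $\omega_i=1$. This piece is 0 at $i$ and at every $j<i$ with $\omega_j=0$, and is $*$ elsewhere. Looking at the first position where $x$ and $\omega$ differ shows that the union of these pieces is $\{x:\operatorname{val}(x)<\operatorname{val}(\omega)\}$. Up to complementation, this is the construction of [6, 8].

A *cycle* consists of distinct pieces $Q_1,\dots,Q_l$, with $l\ge3$, and coordinates $c_1,\dots,c_l$, such that among these pieces exactly $Q_i$ and $Q_{i+1}$ fix $c_i$ (indices modulo $l$). A family is *tame* if any two of its pieces meet or are far, and no pairwise meeting subfamily contains a cycle.

## 2. The Solution

The constant in $\mu_0$ arises as follows. A family of $m\approx\sqrt n$ pieces has about $m^2/2$ overlaps $|F(Q)\cap F(Q')|$. These can be varied independently over a range of about $n^{3/4}$, so together they hold about $\frac38m^2\log n$ bits. Procedure 1 will use almost all of this capacity to cancel the bits of $\kappa$, and Lemma 2.4 will handle the few bits that remain. The lower bound will show that, under (*ii*), higher-order overlaps hold no further information.

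**Lemma 2.1.** *Every tame family satisfies* (*ii*).

*Proof.* Subfamilies of tame families are tame, so it suffices to prove by induction on $|\mathcal F|$ that $P(\mathcal F)$ is integral.

Suppose that all pieces meet pairwise. After complementing some variables, the system is $Ax\ge\mathbf 1$, $\mathbf 0\le x\le\mathbf 1$, with $A$ a 0/1 matrix. As there is no cycle, $A$ is *balanced*: it has no square submatrix of odd order with exactly two 1s in each row and column. For balanced $A$, this system has only integer vertices [2, 5].

Otherwise let $Q',Q''$ be far, and put $P':=P(\mathcal F\setminus\{Q'\})$ and $P'':=P(\mathcal F\setminus\{Q''\})$. Every point of $H_n$ satisfies one of the two omitted inequalities. Hence $P'\cup P''=P(\mathcal F\setminus\{Q',Q''\})$, which is convex.

Let $x$ be a vertex of $P(\mathcal F)=P'\cap P''$. Choose a linear function $c$ that is maximized over $P(\mathcal F)$ at $x$ and has unique maximizers $x'$ over $P'$ and $x''$ over $P''$. The segment $x'x''$ lies in $P'\cup P''$, so by connectedness it meets $P'\cap P''$. Thus $c(x)\ge\min\{c(x'),c(x'')\}$. Therefore $x$ equals $x'$ or $x''$, both of which are integer by induction. □

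**Lemma 2.2.**

(1) *Tameness is preserved by prefixing the same address to all pieces. A union of tame families is tame if pieces from different families are far.*

(2) *Let $\mathcal F$ consist of families $\operatorname{Lex}(\omega_a)$ on disjoint coordinate sets $Z_a$, together with "layers" $\mathcal L_a$ of further pieces, for $1\le a\le r$. Then $\mathcal F$ is tame provided that:*

- (a) *two pieces are far if they lie in the same layer, and meet otherwise;*
- (b) *only $\mathcal L_a$ among the layers fixes coordinates of $Z_a$, and only at 0-positions of $\omega_a$;*
- (c) *for $a<a'<a''$, a coordinate fixed by a piece of $\mathcal L_a$ and by a piece of $\mathcal L_{a''}$ is fixed by every piece of $\mathcal L_{a'}$.*

*Proof.* For (1), a coordinate fixed by all pieces cannot occur in a cycle, and a pairwise meeting subfamily of the union lies within one family.

For (2), take a cycle of pairwise meeting pieces. It has at most one piece from each layer. If it contains a piece of $\operatorname{Lex}(\omega_a)$, then by (b) it contains two. A 1-position of $\omega_a$ is fixed by only one piece, so it is not a coordinate of the cycle. On the 0-positions, the fixed sets of the two pieces are nested. Thus both cycle coordinates of one piece are fixed by the other, which is impossible.

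So all pieces of the cycle lie in layers. Let the lowest be in layer $a$, with neighbors in layers $a'<a''$. The cycle coordinate shared by layers $a$ and $a''$ contradicts (c). □

The next lemma lets many pieces share one lexicographic family.

**Lemma 2.3.** *Let $\omega=(0^L1)^W0^L$, $1\le l\le L$, $0\le v<2^l$ and $\operatorname{wt}(v)\le W$. There is a piece $R(l,v)$ that fixes only 0-positions of $\omega$, fixes them to 0, and contains exactly $2^l-v$ survivors of $\operatorname{Lex}(\omega)$.*

*Proof.* Let $\omega'$ be $1^{W-\operatorname{wt}(v)}$ followed by the $l$-bit expansion of $v$. It can be obtained from $\omega$ by deleting 0s. Let $R(l,v)$ fix the deleted positions to 0. A vertex of $R(l,v)$ survives exactly when its other coordinates have value at least $\operatorname{val}(\omega')$. There are $2^{|\omega'|}-\operatorname{val}(\omega')=2^l-v$ such vertices. □

**Lemma 2.4.** *Let $n\ge9$, let $\sigma\in(\frac12,\frac78]$ be a multiple of $2^{-n}$, and let $s:=\operatorname{wt}(2^n\sigma)$. There is a tame family in $H_n$ of mass $1-\sigma$ with $O(\sqrt s\log n)$ pieces, all far from the block $1^700$.*

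*Proof.* Put $W:=\lceil\sqrt s\rceil+1$. We place pieces in rounds, adding all newly removed mass to $\sigma$, so that the mass still to be removed is always $1-\sigma$. At the start of a round, $\sigma$ is a multiple of $2^{-p}$. Initially $p=n$. We work in $H_p$ and write $I:=2^p\sigma$.

While $p\ge100W$, perform the following round. Put

$$a:=\lfloor p/4\rfloor,\qquad L:=\lfloor a/(3W)\rfloor\ge 8,\qquad \omega:=(0^L1)^W0^L,\qquad y:=p-a-|\omega|.$$

Note that $|\omega|\le a$. Place $\operatorname{Lex}(\omega)$ after the address $\alpha:=1^{a-2}00$. This adds $2^y\operatorname{val}(\omega)$ to $I$, raising $\operatorname{wt}(I)$ by at most $W$.

Set $e:=0$. While $e\le y-2$, perform the following step, which keeps $I$ divisible by $2^e$. Choose the largest $l\le L$ for which $v:=(I/2^e)\bmod2^l$ has weight at most $W$. Place the piece

$$\alpha\;R(l,v)\;1^{y-e-2}\,00\,{*}^e .$$

Since $l\ge2$ at every step, these pieces are pairwise far. The new piece therefore adds $(2^l-v)2^e$ to $I$. This makes $I$ divisible by $2^{e+l}$, and its new weight is at most its old weight plus $1-\operatorname{wt}(v)$. Replace $e$ by $e+l$.

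The pieces of the round form a tame family, by Lemma 2.2. At its end $e\ge y-1$, so we may replace $p$ by $2a+1$.

There are $O(\log n)$ rounds. Each has $W$ lexicographic pieces and $O(W)$ steps with $l=L$. Together these raise the weight by $O(W\log n)$. Every other step has $\operatorname{wt}(v)=W$ and lowers the weight by at least $W-1$. So the rounds use $O(W\log n+s/W)$ pieces in all.

Successive values of $a$ differ by at least 2, and all are at least 50. Hence the blocks of different rounds are far from one another, lie in the block $1^9$, and have total mass less than $1/8$. After the rounds, $\frac12<\sigma<1$ and $9\le p<100W$. We finish with $O(p)$ pieces.

**Case 1:** $\sigma>3/4$. Use the lexicographic family of the $p$-bit expansion of $2^p-I$. All its pieces begin with $00$.

**Case 2:** $\sigma\le3/4$. Let $u:=\lceil I/3\rceil$, and let $\omega$ be the $(p-2)$-bit expansion of $2^{p-2}-u$. This number is less than $2^{p-2}/3$, so $\omega$ begins with $00$ or $010$. Use $00{*}^{p-2}$ together with $\operatorname{Lex}(\omega)$ on coordinates $3,\dots,p$. This tame family has $3u$ survivors, and each of its pieces has two 0s among the first five coordinates. Then remove $3u-I\le2$ of the vertices $1^500\,0^{p-7}$ and $1^500\,1^{p-7}$. These are far from each other and from all earlier pieces.

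In both cases the final pieces are far from the block $1^7$. Since the blocks $1^9$ and $1^700$ are far, Lemma 2.2(1) completes the proof. □

To prescribe overlaps, we use the familiar device of a Hadamard matrix with random signs.

**Lemma 2.5.** *Let $t$ be sufficiently large, $B\ge t$, and $K\ge B\sqrt t\log t$ an integer. Every $t\times t$ integer matrix $M$ with entries in $[-B,B]$ is a product $UV$ of a $t\times K$ matrix and a $K\times t$ matrix with entries in $\{0,\pm1\}$.*

*Proof.* Pad $M$ with zeros to order $t'$, a power of two less than $2t$, and put $\eta:=\sqrt{6\ln t'}$. By Hoeffding's inequality [7], a sum of $t'$ independent mean-zero variables in $[-c,c]$ exceeds $\eta c\sqrt{t'}$ in absolute value with probability at most $2t'^{-3}$.

Let $A$ be a Hadamard matrix of order $t'$ whose rows are multiplied by independent random signs. For some choice of signs, all entries of $C:=A^{-1}M=A^{\mathsf T}M/t'$ are at most $\eta B/\sqrt{t'}$ in absolute value. Round these entries to neighboring integers, independently and without bias. For some outcome $C'$, all entries of the integer matrix $C'':=M-AC'=A(C-C')$ are at most $\eta\sqrt{t'}$ in absolute value.

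An integer matrix with entries in $[-c,c]$ is a sum of at most $c$ matrices with entries in $\{0,\pm1\}$. Splitting $C'$ and $C''$ in this way turns $M=AC'+\mathrm{Id}\,C''$ into a factorization with inner dimension at most

$$t'\bigl(\eta B/\sqrt{t'}+1+\eta\sqrt{t'}\bigr)=O(B\sqrt{t\log t}).$$

Discard the added rows and columns, and pad the inner dimension to $K$. □

### PROCEDURE 1

Fix an integer $r\ge2$ and a real $\delta\in(0,1/20]$. The input is a positive integer $\kappa$ and a dimension $N$ that is large in terms of $r$ and $\delta$. The output is a tame family in $H_N$, of mass $\nu$, such that $\kappa/2^N+\nu$ has few 1s after the binary point. Implied constants may depend on $r$ and $\delta$.

**Step 1: Parameters.** Put

$$w:=\lfloor(\tfrac34-5\delta)\log N\rfloor,\quad q:=2^w,\quad h:=\lceil N^\delta\rceil,\quad D:=hw,\quad L:=4D,\quad \tau:=\lfloor N^{1/4-2\delta}\rfloor .$$

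Let $t$ be the least multiple of $\tau$ with $\binom r2(1-2\delta)wt^2\ge N$. Put

$$E:=D\left\lfloor(1-\delta)t\tau/h\right\rfloor,\qquad \Lambda_b:=\tbinom b2Et/\tau\quad(0\le b\le r).$$

Let $K$ be the least multiple of $r!\,E$ that is at least $N^{1-\delta}$. By Bertrand's postulate, choose distinct primes $p_1,\dots,p_r$, each $\Theta(N^{1/4-4\delta})$. Then

$$t=N^{1/2+o(1)},\qquad E=N^{3/4-2\delta+o(1)},\qquad K=O(N^{1-\delta}),\qquad \Lambda_r\ge N.$$

**Step 2: Pieces.** For $1\le a\le r$, layer $a$ will consist of pieces $(a,i)$, $0\le i<t$. Those with a common value of $\lfloor i/\tau\rfloor$ form a *batch*. Put

$$\lambda_{a,i}:=\Lambda_{a-1}+(a-1)E\lfloor i/\tau\rfloor,\qquad \theta_{a,i}:=(q-1)\,i\,p_a\,2^{-2D}\le N^22^{-2D}.$$

A *pair* $\pi$ consists of pieces $(a,i)$ and $(b,j)$ with $a<b$. Its *label* is $y(\pi):=ip_a+jp_b$.

The family depends on an integer $M_\pi\in[-rE,rE]$ for each pair, to be chosen later. For $a<b$ these integers form a $t\times t$ matrix. Lemma 2.5 factors it as $U^{ab}V^{ab}$ with inner dimension $K$.

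Let $\omega:=(0^L1)^L0^L$. Divide the $N$ coordinates into:

- sets $Z_a$ of size $|\omega|$ and $A_a$ of size $1+\lceil\log t\rceil$, for each $a$;
- sets $X_{ab}$ of $K$ quadruples, for each $a<b$;
- a remainder $Y$, of size $N-O(K)$.

Place $\operatorname{Lex}(\omega)$ on every $Z_a$. The piece $(a,i)$ is $*$ except as follows.

- On $Z_a$ it is $R(L,2^L\theta_{a,i})$.
- On $A_a$ it is a word of even weight, different for different $i$.
- It is 0 on the first $\min\{\lambda_{a,i},|Y|\}$ coordinates of $Y$.
- It is 0 on all of $X_{a'b}$ whenever $a'<a<b$.
- For $b>a$, it is 0 at positions $\{1,2\}$, $\{3,4\}$ or $\{1,3\}$ of quadruple $c$ of $X_{ab}$, according as $U^{ab}_{ic}$ is $1$, $-1$ or $0$.
- For $a'<a$, it is 0 at positions $\{1,2\}$, $\{3,4\}$ or $\{1,4\}$ of quadruple $c$ of $X_{a'a}$, according as $V^{a'a}_{ci}$ is $1$, $-1$ or $0$.

These $r(t+L)$ pieces form a tame family by Lemma 2.2(2). Condition (c) holds on $Y$ because $\Lambda_{a-1}\le\lambda_{a,i}\le\Lambda_a$. It holds on $X_{ab}$ because only layers $a,\dots,b$ fix coordinates there, and the intermediate layers fix them all.

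For a set $J$ of pieces from distinct layers, let $f(J)$ count the coordinates in $Y$ and the $X_{ab}$ that are fixed by some member of $J$. In quadruple $c$ of $X_{ab}$, the pieces $(a,i)$ and $(b,j)$ have exactly $1+U^{ab}_{ic}V^{ab}_{cj}$ fixed coordinates in common. So the contribution of $X_{ab}$ to $f(J)$ is as follows. It is $4K$ if $J$ has a member in a layer strictly between $a$ and $b$. Otherwise it is $0$, $2K$ or $3K-M_\pi$, according as $J$ has no member, one member, or a pair $\pi$ in layers $a$ and $b$.

A uniformly random vertex survives the lexicographic family on $Z_a$ with probability $g\in[1-2^{-L},1]$. By Lemma 2.3, it does so and also matches $(a,i)$ on $Z_a\cup A_a$ with probability $(1-\theta_{a,i})2^{-d_0}$, where $d_0:=|\omega|+|A_a|-L$. Note that $L^2\le d_0\le E/2$. Inclusion–exclusion over the sets $J$ gives

$$1-\nu=\sum_J(-1)^{|J|}\,g^{\,r-|J|}\,2^{-|J|d_0-f(J)}\prod_{(a,i)\in J}(1-\theta_{a,i}). \tag{2.1}$$

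In particular, $\nu$ depends on the $M_\pi$ but not on the factorizations. Define the *depth* of the pair $\pi=\{(a,i),(b,j)\}$ by

$$d(\pi):=2d_0+f(\pi)=2d_0+\min\{\lambda_{b,j},|Y|\}+c_{ab}K-M_\pi . \tag{2.2}$$

Here $c_{ab}\in[0,2r^2]$ is an integer that does not depend on $i$, $j$ or the $M$'s.

**Step 3: Windows and pools.** For an integer $x\ge0$, *window* $x$ is the set of depths in $(xE,(x+1)E]$. Call it *usable* if $(x+1)E\le|Y|$ and, for some $b\ge2$,

$$\Lambda_{b-1}+2r^2K\le xE<\Lambda_b .$$

All but $O(K)$ of the depths $1,\dots,N$ lie in usable windows.

For a usable window, write $xE-\Lambda_{b-1}=(b-1)Eu+(a-1)E$ with integers $u$ and $1\le a<b$. As $(b-1)E$ divides $K$, the number $u-c_{ab}K/((b-1)E)$ is an integer in $[0,t/\tau)$. The batch of layer $b$ with this number has

$$\lambda_{b,j}=(x-a+1)E-c_{ab}K\le|Y|. \tag{2.3}$$

The *pool* of window $x$ consists of the $t\tau$ pairs joining layer $a$ to this batch. By (2.3), different windows have disjoint pools.

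A pair in the pool has $d(\pi)=2d_0+(x-a+1)E-M_\pi$. So we can give it any integer depth in $[(x-1)E,(x+2)E]$ while keeping $|M_\pi|\le rE$. Initially, *park* it at depth $(x+2)E$. Pairs in no pool get $M_\pi:=0$.

**Step 4: Filling slots.** Cut each usable window into *segments*, segment $\beta$ being the depths in $(\beta D,(\beta+1)D]$. Give segment $\beta$ the $h$ *slots* at depths $(\beta-2)D+lw$, $1\le l\le h$. To *fill* a slot is to move a parked pair, from the pool of that segment's window, to the depth of the slot. We keep track of

$$\Phi:=\frac{\kappa}{2^N}+\nu-\sum_{\text{unfilled slots}}2^{-(\text{depth of the slot})}.$$

Put $\Delta:=N^22^{-D}$ and treat the segments in increasing order of $\beta$. First choose digits $u_1,\dots,u_h\in\{0,\dots,q-1\}$ such that

$$2^{\beta D}\Phi+(q-1)\sum_{l=1}^hu_lq^{-l}\quad\text{has fractional part in }[\Delta,2\Delta]. \tag{2.4}$$

This is possible because $q^h=2^D$, so the second term runs from 0 to beyond 2 in steps of $(q-1)2^{-D}\le\Delta$.

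Suppose that the current pool joins layer $a$ to the pieces $(b,j)$ with $j_0\le j<j_0+\tau$. After the digits have been chosen, choose an integer $\zeta$ uniformly at random subject to

$$\tau p_b\le\zeta-j_0p_b<tp_a-q .$$

For each $l$, fill slot $l$ with a parked pair of label $\zeta+u_l$. If there is none, the procedure *fails*.

This completes Procedure 1. The random shift $\zeta$ spreads the demand over the labels. As the next proof shows, the factor $q-1$ in $\theta_{a,i}$ makes its effect on $2^{\beta D}\Phi$ almost an integer.

**Lemma 2.6.** *Procedure 1 fails with probability $o(1)$, uniformly in $\kappa$. If it does not fail, then $\kappa/2^N+\nu$ has $O(N^{1-\delta})$ ones after the binary point.*

*Proof.* Fix a usable window and an integer $y$ with $\tau p_b\le y-j_0p_b<tp_a$. At least $m_0:=\lfloor\tau/p_a\rfloor=\Theta(N^{2\delta})$ indices $j$ of the batch satisfy $jp_b\equiv y\pmod{p_a}$. Each gives an index $i=(y-jp_b)/p_a$ in $[0,t)$. So the pool has at least $m_0$ pairs of label $y$. Only labels in this range are ever requested.

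There are $G=(1-o(1))tp_a$ choices for $\zeta$. Let $\xi_\beta\in[0,h]$ be the number of requests for $y$ made by segment $\beta$, taken as 0 for segments after a failure. Conditional on the past, $\xi_\beta$ has mean at most $h/G$. Over the $E/D$ segments of the window, these bounds sum to at most

$$(1-\delta)t\tau/G\le(1-\delta/2)m_0 .$$

Convexity gives $(1+\delta/2)^{\xi_\beta/h}\le1+\delta\xi_\beta/(2h)$. Taking successive conditional expectations and applying Markov's inequality, we get

$$\Pr\Bigl[\sum_\beta\xi_\beta>m_0\Bigr]\le\exp\Bigl(\frac{m_0}h\bigl[\tfrac\delta2(1-\tfrac\delta2)-\ln(1+\tfrac\delta2)\bigr]\Bigr)\le\exp\Bigl(-\frac{\delta^2m_0}{8h}\Bigr).$$

This is $\exp(-\Omega(N^\delta))$. There are at most $N^2$ choices of window and label, so the first assertion follows.

Now vary one $M_\pi$, holding the others fixed. Every term of (2.1) that depends on $M_\pi$ has $J\supseteq\pi$ and is proportional to $2^{-d(\pi)}$. Those with $J\ne\pi$ have total absolute value at most $(t+1)^r2^{-d_0-d(\pi)}\le2^{-L-d(\pi)}$. Hence $\nu=\text{constant}-\varphi\,2^{-d(\pi)}$, where $\varphi$ does not depend on $M_\pi$ and

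$$\varphi=(1-\theta_{a,i})(1-\theta_{b,j})+O(2^{-L})=1-(q-1)\,y(\pi)\,2^{-2D}+O(N^42^{-4D}).$$

This estimate is uniform in the other $M$'s.

Suppose that $\pi$ fills a slot at depth $d$. It was parked at depth at least $d+E\ge d+4D$. So $\Phi$ changes by

$$2^{-d}\bigl[(q-1)\,y(\pi)\,2^{-2D}+O(N^42^{-4D})\bigr].$$

Summing over the slots of segment $\beta$, we find that $2^{\beta D}\Phi$ changes by

$$\zeta(1-2^{-D})+(q-1)\sum_{l=1}^hu_lq^{-l}+O(N^42^{-2D}). \tag{2.5}$$

Here $\zeta$ is an integer in $[0,N]$. By (2.4), the fractional part of $2^{\beta D}\Phi$ is now within $O(N2^{-D})$ of $[\Delta,2\Delta]$.

The quantity (2.5) is $O(N)$ for every segment. So all later segments together change $2^{\beta D}\Phi$ by $O(N2^{-D})=o(\Delta)$. At the end, $\Phi=\kappa/2^N+\nu$, and for every segment $\beta$ the fractional part of $2^{\beta D}\Phi$ lies in $[0,3N^22^{-D}]$. Each segment therefore contains $O(\log N)$ ones.

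As $\Phi$ is now a multiple of $2^{-N}$, its number of ones after the binary point is $O(K+(N/D)\log N)=O(N^{1-\delta})$. □

**Theorem 2.7.** *Let $0<\varepsilon<1$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $k$ range over $1\le k<2^{n-1}$. The least size $\mu(n,k)$ of a family satisfying* (*i*) *and the hereditary condition* (*ii*) *obeys the following bounds.*

(1) *For every $k$, $\ \mu(n,k)\le(1+\varepsilon)\sqrt{8n/(3\log n)}$.*

(2) *For all but at most $2^{(1-\varepsilon)n}$ values of $k$, $\ \mu(n,k)>(1-\varepsilon)\sqrt{8n/(3\log n)}$.*

(3) *For every $k$, $\ \mu(n,k)=O\bigl(\sqrt{\operatorname{wt}(2^n-k)}\,\log n\bigr)$.*

*Proof.* For (1) and (3) it suffices, by Lemma 2.1, to construct tame families. Let $n':=\lfloor\log k\rfloor+2\le n$. A tame family removing $k$ vertices of $H_{n'}$ gives one in $H_n$ when an address is prefixed. Also $\operatorname{wt}(2^{n'}-k)\le\operatorname{wt}(2^n-k)$, and $\mu_0$ is eventually increasing. For bounded $n'$, a lexicographic family has $O(1)$ pieces. We may thus assume that $n=n'$, so that $\kappa=2^n-k$ satisfies $\frac12<\kappa/2^n\le\frac34$. Clause (3) is now Lemma 2.4.

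For (1), take a successful run of Procedure 1 with $N:=n-9$, and prefix the address $1^700$ to its output. This removes some number $k_0\le2^N$ of vertices, and Lemma 2.6 gives $\operatorname{wt}(\kappa+k_0)=O(n^{1-\delta})$.

Apply Lemma 2.4 with $\sigma:=(\kappa+k_0)/2^n\in(\frac12,\frac78]$. It removes exactly $k-k_0$ further vertices, using $O(n^{(1-\delta)/2}\log n)$ pieces that are far from the block $1^700$. The union of the two families is tame and removes exactly $k$ vertices. Its size is

$$r(t+L)+O(n^{(1-\delta)/2}\log n)=(1+o(1))\sqrt{\frac{2r}{(r-1)(1-2\delta)(\frac34-5\delta)}\cdot\frac n{\log n}}\ .$$

Choosing $r$ large and $\delta$ small proves (1).

For (2), put $m:=\lfloor(1-\varepsilon)\mu_0(n)\rfloor$. List any family of at most $m$ pieces satisfying (*i*) and (*ii*) as $Q_1,\dots,Q_m$, with repetitions if needed, and put $F_i:=F(Q_i)$. We claim that $k$ is determined by the graph recording which pieces meet, together with the matrix

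$$\Gamma:=\bigl(|F_i\cap F_j|\bigr)_{i,j=1}^m .$$

The underlying fact about triangle-free matrices goes back to Ryser (see [1]).

Consider three pairwise meeting pieces. Suppose that each two of them fix a coordinate that the third does not. Complement variables so that the three pieces contain no 1s, and set all variables except these three coordinates to 0. This face of their polytope has the vertex $(\frac12,\frac12,\frac12)$, contrary to (*ii*). So the intersection of the three fixed sets equals the intersection of some two of them.

Now let $J$ index at least two pairwise meeting pieces, and choose distinct $i,j\in J$ minimizing $|F_i\cap F_j|$. For every other $l\in J$, the preceding paragraph gives $|F_i\cap F_j\cap F_l|\ge|F_i\cap F_j|$. Hence $\bigcap_{l\in J}F_l=F_i\cap F_j$. Thus $\Gamma$ determines the sizes of all intersections within $J$, and therefore the size of $\bigcup_{l\in J}F_l$. Subcubes have a common vertex exactly when they meet pairwise, so

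$$k=\sum_{\substack{J\ne\emptyset\\ \text{pairwise meeting}}}(-1)^{|J|+1}\,2^{\,n-|\bigcup_{l\in J}F_l|}.$$

This proves the claim.

There are at most $2^{m^2}$ graphs. To count the matrices, view symmetric matrices as points of $\mathbb R^d$, where $d:=m(m+1)/2$. Each $\Gamma$ is integer and positive semidefinite, with diagonal entries at most $n$. Associate with it the unit cube of matrices $\Gamma+m\,\mathrm{Id}+C$, where $C$ is symmetric with entries in $[0,1)$. These cubes are disjoint and consist of positive definite matrices of trace at most $2mn$.

The multivariate gamma integral [10, Section 2.1] gives

$$\int_{X\succ0}e^{-\operatorname{tr}X}\,dX=\pi^{m(m-1)/4}\prod_{j=1}^m\bigl(\tfrac{j-1}2\bigr)!\ \le\ (\pi m)^{m^2/4},$$

where $\pi$ is now the usual constant and $x!=\int_0^\infty s^xe^{-s}\,ds$. On our cubes, $\exp(d-d\operatorname{tr}X/(2mn))\ge1$. Integrating this function over $X\succ0$ and rescaling shows that the number of matrices $\Gamma$ is at most

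$$(2emn/d)^d\,(\pi m)^{m^2/4}.$$

Since $\log m=(\frac12+o(1))\log n$, the logarithm of the number of attainable $k$ is at most

$$\frac{m^2}2\log\frac nm+\frac{m^2}4\log m+O(m^2)=\Bigl(\frac38+o(1)\Bigr)m^2\log n=\bigl((1-\varepsilon)^2+o(1)\bigr)n .$$

This is less than $(1-\varepsilon)n$ for large $n$. □

**Corollary 2.8.** *For all $v$ with $d+1\le v\le2^d$, there is a $d$-dimensional 0/1 polytope with exactly $v$ vertices and at most $2d+(1+o(1))\sqrt{8d/(3\log d)}$ facets, uniformly in $v$ as $d\to\infty$.*

*Proof.* If $v=d+1$, take a simplex. Otherwise let $n$ be the least nonnegative integer with $\kappa:=v-(d-n)\le2^n$. Then $1\le n\le d$ and $\kappa>2^{n-1}$. Theorem 2.7(1) gives a polytope in $H_n$ with $\kappa$ vertices and at most $2n+(1+o(1))\mu_0(d)$ facets. (Use the cube if $\kappa=2^n$, and a lexicographic family if $n$ is bounded.) This polytope is $n$-dimensional, since a hyperplane contains at most $2^{n-1}$ vertices of $H_n$. Now form a pyramid $d-n$ times. Each pyramid adds one dimension, one vertex and one facet. □

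**Remark.** The proof of Theorem 2.7(2) uses (*ii*) only for subfamilies of three pieces. So for almost all $k$, any cropping system of size at most $(1-\varepsilon)\mu_0(n)$ must contain three inequalities that by themselves create a fractional vertex. Whether a system of that size can still be integral as a whole, for almost all $k$, is left open.
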